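\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Gs}{\mathsf G}
\newcommand{\Es}{\mathsf E}
\newcommand{\Vs}{\mathsf V}
\newcommand{\Rs}{\mathsf R}
\newcommand{\es}{\mathsf e}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ov}{\operatorname{O}}
\newcommand{\Ot}{\widetilde{\operatorname{O}}}
\newcommand{\Sn}{\operatorname{S}_n}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Dn}{D_{n,p}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Algorithmic Phase Transition\\ for Random Graph Alignment}
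\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du, Gong and Huang showed that aligning two independent Erd\H{o}s--R\'enyi graphs undergoes an algorithmic phase transition at edge density $p_c=\sqrt{\log n/n}$. Below $p_c$ there is a polynomial-time approximation scheme, and above it the best online algorithm attains a fraction $\sqrt{8/9}$ of the optimal centered overlap. We give short, self-contained proofs of their four main theorems. The sparse regime reduces to one application of Janson's inequality. In the dense regime, one Gaussian comparison gives both the optimum and the performance of the greedy algorithm, and an exponential moment bound replaces the branching overlap-gap property. The proofs also remove the restriction $p\le(\log n)^{-4}$ from the online threshold, and give an approximation scheme that runs in time $O(n^4)$ for every accuracy.
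\end{abstract}

\section{Introduction and main results}

The \emph{graph alignment problem} asks for a relabelling of one graph under which it shares as many edges as possible with another. Let $G,\Gs$ be graphs on $[n]$, identified with their adjacency matrices. The \emph{overlap} of a permutation $\pi\in\Sn$ is
\[
\Ov(\pi)=\sum_{1\le i<j\le n}G_{i,j}\Gs_{\pi(i),\pi(j)}\,.
\]
We take $G,\Gs$ to be independent samples of $\mathbf G(n,p)$. With $N=\binom n2$, each $\Ov(\pi)$ then has the binomial law $\mathbf B(N,p^2)$, and the quantity to be maximized is $\Ot(\pi)=\Ov(\pi)-Np^2$.

Throughout, $p=p(n)$, limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. We write $f\ll g$ for $f=o(g)$. Put $p_c=\sqrt{\log n/n}$. There are two regimes, each with its own scale:
\begin{itemize}
\item the \textbf{sparse regime} $\log n/n\le p\ll p_c$, with $S_{n,p}=n\log n/\log\big(\frac{\log n}{np^2}\big)$;
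\item the \textbf{dense regime} $p_c\ll p\ll1$, with $\Dn=\sqrt{n^3p^2\log n}$.
\end{itemize}

The four theorems below are due to Du, Gong and Huang \cite{DGH}, except for the two improvements noted in Remarks~\ref{rmk-PTAS} and~\ref{rmk-online}. Our purpose is to prove them more simply. The first identifies the optimum.

\begin{thm}\label{thm-info}
The following limits hold in probability.\\
\emph{(i)} In the sparse regime, $\max_{\pi}\Ot(\pi)/S_{n,p}\to1$.\\
\emph{(ii)} In the dense regime, $\max_{\pi}\Ot(\pi)/\Dn\to1$.
\end{thm}

Let $\Sol_\beta(G,\Gs)$ be the set of permutations with $\Ot(\pi)\ge\beta S_{n,p}$ in the sparse regime, and with $\Ot(\pi)\ge\beta\Dn$ in the dense regime. In the sparse regime the optimum can be approached efficiently.

\begin{thm}\label{thm-PTAS}
Let $p$ be in the sparse regime and fix $\varepsilon\in(0,1)$. There is a deterministic algorithm $\Ac$, depending on $n,p,\varepsilon$ and running in time $O(n^4)$, such that
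\[
\Pb[\Ac(G,\Gs)\in\Sol_{1-\varepsilon}(G,\Gs)]=1-o(1)\,.
\]
\end{thm}

\begin{remark}\label{rmk-PTAS}
The argument in \cite{DGH} treats $p=n^{-1/2+o(1)}$ and refers to Ding, Du and Gong \cite{DDG} for smaller $p$. Our proof covers the whole regime and uses the results of neither paper. The running time in \cite{DDG} is $O(n^{C(\varepsilon)})$, and \cite[Section 1.2]{DDG} asks whether the exponent can be made independent of $\varepsilon$. Theorem~\ref{thm-PTAS} shows that it can.
\end{remark}

In the dense regime the near-optimal solutions have the overlap-gap property (2-OGP), which obstructs stable algorithms. Write $\operatorname{d}$ for the Hamming distance on $\Sn$, and $G\triangle e$ for $G$ with the entry of the pair $e$ flipped. Call a deterministic algorithm $\Ac$ \emph{$\eta$-stable} if
\[
\max_e\ \Pb\big[\operatorname{d}\big(\Ac(G,\Gs),\Ac(G\triangle e,\Gs)\big)>\eta n\big]=o(n^{-2})\,.
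\]
This class contains the almost $(1,\eta n)$-stable algorithms of \cite{DGH}. The next statement is the precise form of their Theorem 1.3, namely their Proposition 4.3 and Theorem 4.1.

\begin{thm}\label{thm-OGP}
Let $p$ be in the dense regime. Fix $\beta_0\in(\sqrt{25/27},1)$ and $\eta>0$ so small that
\begin{equation}\label{eq-eta}
\frac53+\eta<\frac{2\beta_0^2}{1+(1/3+\eta)^2}\,.
\end{equation}
\emph{(i)} Obtain $G'$ from $G$ by resampling the entries in a fixed, possibly empty, set $J$ of pairs. With probability $1-o(n^{-2})$, uniformly in $J$, there are no $\pi\in\Sol_{\beta_0}(G,\Gs)$ and $\pi'\in\Sol_{\beta_0}(G',\Gs)$ whose number of agreements lies in $[(1/3-\eta)n,(1/3+\eta)n]$.\\
\emph{(ii)} Every $\eta$-stable algorithm satisfies $\Pb[\Ac(G,\Gs)\in\Sol_{\beta_0}(G,\Gs)]\le1-n^{-2}$.
\end{thm}

For online algorithms the exact threshold is known.

\begin{definition}[Online algorithms]
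An algorithm is \emph{online} if it chooses $\pi(1),\dots,\pi(n)$ in this order, and draws $\pi(k)$ from a distribution on the unused labels that depends only on $\Gs$, on the restriction of $G$ to $[k]$, and on $\pi(1),\dots,\pi(k-1)$. We write $\mathbb Q$ for probability over these draws, with the input fixed.
\end{definition}

Set $\beta_c=\int_0^1\sqrt{2x}\,dx=\sqrt{8/9}$.

\begin{thm}\label{thm-online}
Let $p$ be in the dense regime and fix $\varepsilon>0$.\\
\emph{(i)} There is an online algorithm $\Ac^*$, running in time $O(n^3)$, such that
\[
\Pb[\Ac^*(G,\Gs)\in\Sol_{\beta_c-\varepsilon}(G,\Gs)]=1-o(1)\,.
\]
\emph{(ii)} There is $c=c(\varepsilon)>0$ such that every online algorithm $\Ac$ satisfies
\[
\Pb\Big[\mathbb Q\big[\Ac(G,\Gs)\in\Sol_{\beta_c+\varepsilon}(G,\Gs)\big]\ge e^{-cn\log n}\Big]=o(1)\,.
\]
\end{thm}

\begin{remark}\label{rmk-online}
Part (i) is proved in \cite{DGH} under the extra assumption $p\le(\log n)^{-4}$, which the authors expected to be unnecessary \cite[Remark 3.1]{DGH}. Here $\Ac^*$ is the plain greedy algorithm.
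\end{remark}

\subsection{Background and related works}

\noindent\textbf{Overlap of independent random graphs.}
The order of magnitude of the optimum was found by Lee, Loh and Sudakov \cite{LLS} in the sparse regime, and by Ma, Naves and Sudakov \cite{MNS} in general. The sharp constants come from \cite{DDG,DGH}. Recent papers treat constant average degree \cite{Zhu}, random regular graphs \cite{DM}, and online algorithms for common induced subgraphs \cite{GRS}. We know of no other proof of the four theorems above.

Several of our ingredients come from \cite{DDG,DGH}. The idea of growing a matching by balanced trees attached to matched vertices is from \cite{DDG}. From \cite{DGH} we take the greedy algorithm, the first moment bound, and the device of fixing a pseudorandom realization of one graph. The proof of Theorem~\ref{thm-OGP} is also theirs, in the overlap-gap framework of \cite{GS}; we only shorten its two-point estimate.

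\smallskip
\noindent\textbf{Sources of the methods.}
Combining Janson's inequality with a union bound over all states of a greedy procedure is the standard way to find almost perfect tilings of a random graph \cite[Section 4.2]{JLR}. Our tree is a version of the balanced rooted trees of Bukh and Conlon \cite{BC}. Lindeberg's replacement method applied to a soft maximum is familiar from \cite{Cha,CCK}, and Gaussian comparison was used for optimization on random graphs in \cite{DMS}. Our multiplicative control of a second derivative is the self-concordance property exploited in \cite{Bach}. The greedy bound for the Gaussian assignment problem appears in \cite{MS,LT}.

\subsection{Proof overview}

In \cite{DDG,DGH} the main labor in the analysis of the algorithms is to control how earlier steps bias the remaining edges. We avoid this in both regimes.

In the sparse regime, a fixed partial matching fails to have a good extension with probability at most $\exp(-n^{1+\Omega(1)})$. There are at most $(n+1)^n$ partial matchings. So all those of the relevant sizes have good extensions, and the history of the algorithm does not matter (Section~\ref{subsec-sparse}).

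In the dense regime we fix $\Gs$ and use only the randomness of $G$, which is fresh at each step of an online algorithm. Proposition~\ref{prop-comparison} bounds an expected maximum of Bernoulli sums from below by a Gaussian one. Comparison with a linear assignment problem gives the optimum (Section~\ref{subsec-info-lower}), and comparison with independent Gaussians gives the gain of one greedy step (Section~\ref{subsec-dense}). Conversely, an online algorithm has at most $n$ choices at each step, which bounds the exponential moment of its gain (Section~\ref{subsec-online}). This replaces the branching overlap-gap argument that \cite{DGH} adapts from \cite{HS}. The lower bounds on the means match the upper bounds on the tails, so concentration follows without a second moment computation or Talagrand's inequality.

The outside results we use are the inequalities of Chernoff--Bernstein, Sudakov--Fernique and Janson, and the asymptotics of the maximum of independent Gaussians. Each is stated where it is first needed.

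\section{The informational thresholds}

\subsection{Informational negative results}

Let $\xi_e$ be independent Bernoulli variables with mean $q$, let $a_e\in[0,2]$, and let $V\ge q\sum_ea_e^2$. For $t>0$, the Bernstein and Chernoff bounds \cite[Chapter 2]{Ver} give
\begin{equation}\label{eq-tail}
\Pb\Big[\Big|\sum_ea_e(\xi_e-q)\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2(V+t)}\Big)\,,\qquad
\Pb[\mathbf B(M,q)\ge t]\le\Big(\frac{eMq}{t}\Big)^t\,.
\end{equation}

\begin{proposition}\label{prop-upper}
In both regimes, $\Pb[\Sol_{1+\varepsilon}(G,\Gs)\ne\emptyset]\le e^{-(\varepsilon-o(1))n\log n}$ for each fixed $\varepsilon>0$.
\end{proposition}

\begin{proof}
Since $n!\le n^n$, it suffices to show that a fixed $\pi$ lies in $\Sol_{1+\varepsilon}$ with probability at most $n^{-(1+\varepsilon-o(1))n}$. In the sparse regime put $w=\log n/(np^2)\to\infty$. Then
\begin{equation}\label{eq-w}
w^{S_{n,p}}=n^n\,,\qquad Np^2/S_{n,p}\le(\log w)/w=w^{-1+o(1)}\,,
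\end{equation}
and we apply the second bound in \eqref{eq-tail} to $\Ov(\pi)$ with $t=(1+\varepsilon)S_{n,p}$. In the dense regime we apply the first, with $V=n^2p^2/2$ and $t=(1+\varepsilon)\Dn\ll V$, noting that $\Dn^2=2Vn\log n$.
\end{proof}

\subsection{Informational positive results}\label{subsec-info-lower}

The lower bound in Theorem~\ref{thm-info}(i) follows from Theorem~\ref{thm-PTAS}, so in this subsection $p$ is in the dense regime. Let $\Es$ be the edge set of $\Gs$, and $\es(A)$ the number of its edges inside $A\subset[n]$. Permutations act on unordered pairs in the natural way.

\begin{definition}[Admissibility]
The graph $\Gs$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\big|\es(A)-p\binom{|A|}2\big|\le2n\sqrt{np}$ for every $A\subset[n]$.
\item[(A2)] Every degree is at least $np-3\sqrt{np\log n}$.
\item[(A3)] If $\sigma\in\Sn$ moves exactly $d$ vertices, at most $18dnp^2$ edges $e\in\Es$ satisfy $\sigma(e)\in\Es\setminus\{e\}$.
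\end{itemize}
\end{definition}

\begin{lemma}\label{lem-admissible}
The graph $\Gs$ is admissible with probability $1-o(n^{-2})$.
\end{lemma}

The proof consists of three union bounds and is given in the appendix. Whenever we fix an admissible $\Gs$, probabilities and expectations are conditional on it, and all error terms are uniform over its choice.

Put $F_\pi=\pi^{-1}(\Es)$, so that $\Ov(\pi)=\sum_{e\in F_\pi}G_e$. Since $pn\sqrt{np}\ll\Dn$, condition (A1) gives $p|\Es|=Np^2+o(\Dn)$. Hence for admissible $\Gs$, uniformly in $\pi$,
\begin{equation}\label{eq-center}
\Ot(\pi)=\sum_{e\in F_\pi}(G_e-p)+o(\Dn)\,.
\end{equation}

The next lemma lets us prove lower bounds in expectation only.

\begin{lemma}\label{lem-squeeze}
Fix $\beta>0$ and let $Z=Z_n$ satisfy $|Z|\le n^2$. Suppose that $\Eb[Z\mid\Gs]\ge\beta-o(1)$ for admissible $\Gs$, and that $\Pb[Z\ge\beta+\varepsilon]=o(n^{-2})$ for each $\varepsilon>0$. Then $Z\to\beta$ in probability.
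\end{lemma}

\begin{proof}
The first assumption and Lemma~\ref{lem-admissible} give $\Eb Z\ge\beta-o(1)$. The second gives $\Eb(Z-\beta)_+\to0$. Therefore $\Eb|Z-\beta|=2\Eb(Z-\beta)_+-\Eb(Z-\beta)\to0$.
\end{proof}

Below, $g$ with or without subscripts denotes independent standard Gaussian variables. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} states that if two centered Gaussian vectors satisfy $\Eb(Y_i-Y_j)^2\le\Eb(Y'_i-Y'_j)^2$ for all $i,j$, then $\Eb\max_iY_i\le\Eb\max_iY'_i$. We also recall that $\gamma_j:=\Eb\max_{i\le j}g_i$ is nonnegative and asymptotic to $\sqrt{2\log j}$. The following comparison is our main tool in the dense regime.

\begin{proposition}\label{prop-comparison}
Let $(F_i)_{i\in I}$ be a finite family of finite sets, and let $\xi_e$ be independent Bernoulli variables with mean $p$. Let $(Y_i)_{i\in I}$ be a centered Gaussian vector with $\Eb(Y_i-Y_j)^2\le|F_i\triangle F_j|$ for all $i,j$. Then for every $\lambda>0$,
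\[
\Eb\max_{i\in I}\sum_{e\in F_i}(\xi_e-p)\ \ge\ \kappa\,\Eb\max_{i\in I}Y_i-\frac{\log|I|}{\lambda}\,,\qquad\text{where }\ \kappa=\sqrt{\frac{p(1-p)}{\Eb[g^2e^{\lambda(1+|g|)}]}}\,.
\]
\end{proposition}

\begin{proof}
Let $\Phi(x)=\log\sum_{i}\exp\big(\lambda\sum_{e\in F_i}x_e\big)$. As a function of any one coordinate, $\Phi$ has the form $h(t)=\log(u+ve^{\lambda t})$ with $u,v\ge0$ not both zero. The second derivative
\[
h''(t)=\frac{\lambda^2uv}{(ue^{-\lambda t/2}+ve^{\lambda t/2})^2}
\]
lies between $e^{-\lambda|t|}h''(0)$ and $e^{\lambda|t|}h''(0)$. By Taylor's theorem,
\[
\tfrac12h''(0)\,t^2e^{-\lambda|t|}\le h(t)-h(0)-h'(0)t\le\tfrac12h''(0)\,t^2e^{\lambda|t|}\,.
\]
Both $\xi_e-p$ and $\kappa g$ are centered. Since $\kappa\le1$ and $|\xi_e-p|\le1$, we also have
\[
\Eb\big[(\kappa g)^2e^{\lambda|\kappa g|}\big]\le e^{-\lambda}p(1-p)\le\Eb\big[(\xi_e-p)^2e^{-\lambda|\xi_e-p|}\big]\,.
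\]
Thus $\Eb h(\xi_e-p)\ge\Eb h(\kappa g)$. Replacing the coordinates one at a time gives $\Eb\Phi((\xi_e-p)_e)\ge\Eb\Phi((\kappa g_e)_e)$. Now $\Phi(x)-\lambda\max_i\sum_{e\in F_i}x_e$ lies in $[0,\log|I|]$, so
\[
\Eb\max_i\sum_{e\in F_i}(\xi_e-p)\ge\kappa\,\Eb\max_i\sum_{e\in F_i}g_e-\frac{\log|I|}\lambda\,.
\]
The Gaussian sums on the right have increments of variance $|F_i\triangle F_j|$, and the Sudakov--Fernique inequality finishes the proof.
\end{proof}

We always apply the proposition with $\lambda=\sqrt{p_c/p}\to0$. For this choice,
\begin{equation}\label{eq-lambda}
\kappa=(1-o(1))\sqrt p\,,\qquad \frac{n\log n}{\lambda}=\lambda\Dn=o(\Dn)\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-info}(ii)]
Fix an admissible $\Gs$. Let $\operatorname{d}(\pi,\pi')=d$, so that $\sigma=\pi'\pi^{-1}$ moves $d$ vertices. A moved vertex $v$ lies in at most one $\sigma$-invariant pair, namely $\{v,\sigma(v)\}$. By (A2), at least $(1-o(1))dnp/2$ edges of $\Gs$ are therefore moved by $\sigma$. By (A3), only $o(dnp)$ of these are mapped into $\Es$. Hence
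\[
|F_\pi\triangle F_{\pi'}|=2\,|\{e\in\Es:\sigma(e)\notin\Es\}|\ge2a^2d
\]
for some $a=(1-o(1))\sqrt{np/2}$ that does not depend on $\pi,\pi'$.

The right side equals $\Eb(Y_\pi-Y_{\pi'})^2$ for $Y_\pi=a\sum_ig_{i,\pi(i)}$. Picking in each row of $(g_{i,j})$, in turn, the largest entry among the unused columns shows that
\[
\Eb\max_\pi Y_\pi\ge a(\gamma_n+\dots+\gamma_1)=(1-o(1))\,an\sqrt{2\log n}=(1-o(1))\,\Dn/\sqrt p\,.
\]
Proposition~\ref{prop-comparison}, together with \eqref{eq-center} and \eqref{eq-lambda}, gives $\Eb\max_\pi\Ot(\pi)\ge(1-o(1))\Dn$. By Proposition~\ref{prop-upper}, Lemma~\ref{lem-squeeze} applies to $Z=\max_\pi\Ot(\pi)/\Dn$ with $\beta=1$.
\end{proof}

\section{Algorithmic positive results via greedy algorithms}

\subsection{Framework of the algorithms}

In the dense regime, $\Ac^*$ treats $k=1,\dots,n$ in turn and takes $\pi(k)$ to be an unused label $r$ that maximizes $\sum_{j<k}G_{j,k}\Gs_{\pi(j),r}$, choosing the smallest in case of a tie. It is online and runs in time $O(n^3)$.

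In the sparse regime we match several vertices at a time. Put
\[
\delta=\frac\varepsilon5\,,\qquad w=\frac{\log n}{np^2}\,,\qquad\tau=\frac{\log n}{\log w}\,,\qquad\rho=(1-\delta)\tau\,.
\]
Then $S_{n,p}=n\tau$, $w^\tau=n$ and $\tau=o(\log n)$. We aim to gain about $\rho$ common edges per vertex.

\smallskip
\noindent\textbf{The case $\rho\le1$.}
Order the vertices of $G$ by a walk that starts at $1$ and moves to an unvisited neighbor when there is one, and to any unvisited vertex otherwise. When $j$ vertices are unvisited, the $j$ pairs joining them to the current vertex have not yet been examined. So the expected number of steps along non-edges is at most $\sum_{j\ge1}(1-p)^j\le1/p=o(n)$. Order $\Gs$ in the same way and match the two orders. This takes time $O(n^2)$, and with probability $1-o(1)$ the overlap is at least $n-o(n)\ge(1-\delta-o(1))S_{n,p}$. Since $Np^2\ll S_{n,p}$ by \eqref{eq-w}, this proves Theorem~\ref{thm-PTAS} for those $n$ with $\rho\le1$. From now on assume $\rho>1$.

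\smallskip
\noindent\textbf{The tree.}
Let $\ell=\lceil2/\delta\rceil$. Take a path with vertices $1,\dots,\ell$, called the \emph{spine}, and attach to vertex $i$ exactly $\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor-1\ge0$ pendant vertices, called \emph{feet}. The resulting tree $T$ has $\lfloor\ell\rho\rfloor\le\ell\tau$ vertices and
\[
m=\lfloor\ell\rho\rfloor-1\ge(1-\delta)\ell\rho
\]
edges. For $I\subset E(T)$, let $s(I)$ be the number of spine vertices incident to $I$. Then
\begin{equation}\label{eq-balanced}
|I|\le\rho\,s(I)\,.
\end{equation}
Indeed, a connected component of $I$ meets the spine in an interval $\{i+1,\dots,i+j\}$, and so has at most $\lfloor(i+j)\rho\rfloor-\lfloor i\rho\rfloor-1<j\rho$ edges.

\smallskip
\noindent\textbf{Placements.}
A \emph{partial matching} is an injection $\pi:A\to[n]$ with $A\subset[n]$ and $\delta n\le|A|\le(1-\delta)n$. Let $b=\lfloor\delta n/(\ell\tau)\rfloor$. By a fixed rule that depends only on $\pi$, choose disjoint sets $(V_u)_{u\in V(T)}$ and disjoint sets $(\Vs_u)_{u\in V(T)}$, all of size $b$, such that
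\begin{itemize}
\item $V_u\subset A$ and $\Vs_u=\pi(V_u)$ if $u$ is a foot;
\item $V_u\subset[n]\setminus A$ and $\Vs_u\subset[n]\setminus\pi(A)$ if $u$ is on the spine.
\end{itemize}
There is room for these sets because $b|V(T)|\le\delta n$. A \emph{placement} is a choice of $x_u\in V_u$ and $y_u\in\Vs_u$ for all $u\in V(T)$, with $y_u=\pi(x_u)$ for every foot. It is \emph{present} if $G_{x_u,x_v}=\Gs_{y_u,y_v}=1$ for every edge $uv$ of $T$.

\begin{algorithm}[ht]
\caption{Greedy tree matching}\label{alg-tree}
\begin{algorithmic}[1]
\STATE Let $\pi$ be the identity on $A=\{1,\dots,\lceil\delta n\rceil\}$.
\WHILE{$|A|\le(1-\delta)n$ and $\pi$ has a present placement $(x,y)$}
\STATE For $i=1,\dots,\ell$, add $x_i$ to $A$ and set $\pi(x_i)=y_i$.
\ENDWHILE
\STATE Extend $\pi$ to a permutation in any way and output it.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the algorithm: the sparse regime}\label{subsec-sparse}

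We use Janson's inequality \cite[Theorem 2.14]{JLR} in the following form. Let $W$ be a random set that contains each element of a finite ground set independently, and let $(B_i)$ be a finite family of nonempty subsets of the ground set. Then
\[
\Pb[\text{no $B_i$ is contained in $W$}]\le\exp\Big(-\frac{\mu^2}{2\Delta}\Big)\,.
\]
Here $\mu=\sum_i\Pb[B_i\subset W]$, and $\Delta$ is the sum of $\Pb[B_i\cup B_j\subset W]$ over ordered pairs $(i,j)$ with $B_i\cap B_j\neq\emptyset$, including those with $i=j$.

\begin{proposition}\label{prop-extension}
With probability $1-o(1)$, every partial matching has a present placement.
\end{proposition}

\begin{proof}
We first record three inequalities:
\begin{equation}\label{eq-b}
b\ge n^{1-\delta/2}\,,\qquad bp\ge n^{\delta/3}\,,\qquad bp^2\ge1/w\,.
\end{equation}
The first holds because $b=n^{1-o(1)}$. For the second, $\rho>1$ gives $w=n^{1/\tau}<n^{1-\delta}$, and hence $np\ge n^{\delta/2}$. The third follows from $np^2/\tau=(\log w)/w$ and $w\to\infty$.

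Fix a partial matching. A placement is present when $m$ specified pairs are edges of $G$ and $m$ specified pairs are edges of $\Gs$. We apply Janson's inequality to these sets of size $2m$, with $W$ the disjoint union of the two edge sets. Let $(x,y)$ and $(x',y')$ be independent uniformly random placements. Let $C$ be the set of edges of $T$ at both of whose ends $x$ and $x'$ agree, and define $\mathsf C$ in the same way from $y$ and $y'$. Since the sets $V_u$ are disjoint, and so are the sets $\Vs_u$, the two placements share exactly $|C|+|\mathsf C|$ specified pairs. Put $H=C\cup\mathsf C$ and $I=C\cap\mathsf C$. Then
\[
\Delta/\mu^2=\Eb\big[p^{-|H|-|I|}\,\mathbf 1_{H\ne\emptyset}\big]\,.
\]

Consider one possible value of $(C,\mathsf C)$ with $H\neq\emptyset$. At each vertex incident to $H$, it forces $x_u=x'_u$ or $y_u=y'_u$. There are at least $|H|+1$ such vertices, because $H$ is a nonempty forest. At each spine vertex incident to $I$ it forces both equalities, and on the spine $x_u$ and $y_u$ are independent. So this value has probability at most $b^{-|H|-1-s(I)}$, and its contribution to $\Delta/\mu^2$ is at most
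\[
b^{-1}\,(bp)^{-|H\setminus I|}\,b^{-s(I)}(bp^2)^{-|I|}\ \le\ b^{-1}\,n^{-\delta|H\setminus I|/3}\,n^{-\delta s(I)/2}\ \le\ b^{-1}n^{-\delta/3}\,.
\]
The first step uses \eqref{eq-b} and the bound $w^{|I|}\le w^{\rho s(I)}=n^{(1-\delta)s(I)}$ from \eqref{eq-balanced}. The second holds because $H\setminus I$ or $I$ is nonempty.

The pair $(C,\mathsf C)$ takes at most $4^m=n^{o(1)}$ values, since $m\le\ell\tau=o(\log n)$. Hence $\Delta/\mu^2\le n^{-1-\delta/3+o(1)}$, and the probability that no placement is present is at most $\exp(-n^{1+\delta/4})$. A union bound over the at most $(n+1)^n$ partial matchings completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-PTAS} and Theorem~\ref{thm-info}(i)]
On the event of Proposition~\ref{prop-extension}, Algorithm~\ref{alg-tree} performs at least $((1-2\delta)n-1)/\ell$ rounds. Each round creates $m$ common edges. These are new, because each has an end that was previously unmatched. Thus
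\[
\Ov(\pi)\ge(1-2\delta-o(1))(1-\delta)\rho n\ge(1-4\delta-o(1))S_{n,p}\,.
\]
As $Np^2\ll S_{n,p}$ and $\varepsilon=5\delta$, we get $\pi\in\Sol_{1-\varepsilon}(G,\Gs)$. With Proposition~\ref{prop-upper}, this also proves Theorem~\ref{thm-info}(i).

It remains to carry out one round in time $O(n^3)$. For a spine vertex $i$, call $(x,y)\in V_i\times\Vs_i$ \emph{eligible} if for every foot $u$ attached to $i$ some $z\in V_u$ has $G_{x,z}=\Gs_{y,\pi(z)}=1$. This takes time $O(n)$ to test, and there are at most $n^2$ pairs. Call an eligible pair \emph{reachable} if $i=1$, or if $G_{x',x}=\Gs_{y',y}=1$ for some reachable $(x',y')\in V_{i-1}\times\Vs_{i-1}$. The reachable pairs at level $i$ are obtained from those at level $i-1$ by two products of $b\times b$ Boolean matrices, for a total cost of $O(\ell b^3)=O(n^3)$. A present placement exists exactly when some pair at level $\ell$ is reachable, and tracing back finds one.
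\end{proof}

\subsection{Analysis of the algorithm: the dense regime}\label{subsec-dense}

We begin with notation that applies to any online algorithm. Fix an admissible $\Gs$. Let $\Fc_k$ be the $\sigma$-field generated by the restriction of $G$ to $[k]$ and by $\pi(1),\dots,\pi(k)$. Let $\Rs_k$ be the set of labels that are unused just before step $k$. For $r\in\Rs_k$ put
\[
F_k(r)=\{j<k:\Gs_{\pi(j),r}=1\}\,,\qquad X_k(r)=\sum_{j\in F_k(r)}(G_{j,k}-p)\,.
\]
The sets $\Rs_k$ and $F_k(r)$ are $\Fc_{k-1}$-measurable, while $(G_{j,k})_{j<k}$ is independent of $\Fc_{k-1}$. Write $d_k=|F_k(\pi(k))|$ and $X_k=X_k(\pi(k))$. Step $k$ adds $O_k=pd_k+X_k$ to the overlap. Since $d_1+\dots+d_j=\es(\pi([j]))$, condition (A1) gives, whatever the algorithm does,
\begin{equation}\label{eq-partial}
\Big|\sum_{k\le j}\big(d_k-(k-1)p\big)\Big|\le2n\sqrt{np}\qquad\text{for all }j\le n\,.
\end{equation}

\begin{proposition}\label{prop-greedy}
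For admissible $\Gs$, the output of $\Ac^*$ satisfies $\Eb\,\Ot(\pi)\ge(\beta_c-o(1))\Dn$.
\end{proposition}

\begin{proof}
For the greedy algorithm, $O_k=\max_{r\in\Rs_k}\big(p|F_k(r)|+X_k(r)\big)$. Let $K=\lfloor n-7n/\sqrt{\log n}\rfloor$.

First let $k\le K$, and condition on $\Fc_{k-1}$. Let $A=\pi([k-1])$, and let $B$ be the set of $r\in\Rs_k$ with $|F_k(r)|<(k-1)p-\sqrt{np\log n}$. By (A1) for $A$, $B$ and $A\cup B$, at least $p|A||B|-6n\sqrt{np}$ edges of $\Gs$ join $A$ to $B$. It follows that $|B|\le6n/\sqrt{\log n}$, so $R=\Rs_k\setminus B$ has at least $n/\sqrt{\log n}$ elements.

Condition (A3) for a transposition shows that two vertices of $\Gs$ have at most $18np^2$ common neighbors. Hence distinct $r,r'\in R$ satisfy
\[
|F_k(r)\triangle F_k(r')|\ge2a_k^2\,,\qquad\text{where }\ a_k^2=\big((k-1)p-\sqrt{np\log n}-18np^2\big)_+=kp-o(np)\,.
\]
Apply Proposition~\ref{prop-comparison} with $Y_r=a_kg_r$ for $r\in R$. By \eqref{eq-lambda}, uniformly in $k\le K$,
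\begin{align*}
\Eb[O_k\mid\Fc_{k-1}]&\ge(k-1)p^2-p\sqrt{np\log n}+\kappa a_k\gamma_{|R|}-\frac{\log n}{\lambda}\\
&\ge(k-1)p^2+\sqrt{2kp^2\log n}-o(\Dn/n)\,.
\end{align*}

For $k>K$ we use only that each $X_k(r)$ is conditionally centered. This gives $\Eb[O_k\mid\Fc_{k-1}]\ge p\max_r|F_k(r)|\ge pd_k$. By \eqref{eq-partial}, $\sum_{k>K}\Eb O_k\ge\sum_{k>K}(k-1)p^2-o(\Dn)$. Adding the two ranges, we obtain
\[
\Eb\,\Ot(\pi)\ge\sum_{k\le K}\sqrt{2kp^2\log n}-o(\Dn)=(\beta_c-o(1))\Dn\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-online}(i)]
Apply Lemma~\ref{lem-squeeze} to $Z=\Ot(\Ac^*(G,\Gs))/\Dn$ with $\beta=\beta_c$. Its first assumption is Proposition~\ref{prop-greedy}. Its second follows from Lemma~\ref{lem-admissible} and Proposition~\ref{prop-online} below.
\end{proof}

\section{Hardness results}

In this section $p$ is in the dense regime. The two subsections are independent of each other.

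\subsection{Failure of stable algorithms via 2-OGP}

\begin{proof}[Proof of Theorem~\ref{thm-OGP}]
(i) By Lemma~\ref{lem-admissible} we may fix an admissible $\Gs$. Suppose that $\pi,\pi'$ agree in $xn$ positions, and let $\sigma=\pi'\pi^{-1}$. A $\sigma$-invariant pair either joins two of the $xn$ fixed points of $\sigma$ or is one of its at most $n/2$ cycles of length two. So (A1) and (A3) give
\[
|F_\pi\cap F_{\pi'}|=|\{e\in\Es:\sigma(e)\in\Es\}|\le(x^2+o(1))Np\,.
\]
If $\pi\in\Sol_{\beta_0}(G,\Gs)$ and $\pi'\in\Sol_{\beta_0}(G',\Gs)$, then by \eqref{eq-center}
\begin{equation}\label{eq-sum}
\sum_{e\in F_\pi}(G_e-p)+\sum_{e\in F_{\pi'}}(G'_e-p)\ge(2\beta_0-o(1))\Dn\,.
\end{equation}
The left side is a combination of independent centered Bernoulli variables with coefficients $1$ and $2$. The squares of the coefficients add up to $2|\Es|+2|(F_\pi\cap F_{\pi'})\setminus J|$. Thus \eqref{eq-tail} applies with $V=(1+y+o(1))n^2p^2$, where $y=0$ if $J$ contains all pairs and $y=x^2$ otherwise. It bounds the probability of \eqref{eq-sum} by
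\[
\exp\Big(-\Big(\frac{2\beta_0^2}{1+y}-o(1)\Big)n\log n\Big)\,.
\]
The number of pairs $(\pi,\pi')$ with $x\ge1/3-\eta$ is at most $n!\,2^nn^{(2/3+\eta)n}\le n^{(5/3+\eta+o(1))n}$. By \eqref{eq-eta}, a union bound over those with $x\le1/3+\eta$ proves (i). When $J$ contains all pairs, the same bound excludes every $x\ge1/3-\eta$.

(ii) Starting from $G^0=G$, resample the $N$ pairs one at a time to obtain $G^1,\dots,G^N$. Let $\pi_t=\Ac(G^t,\Gs)$, and let $x_tn$ be the number of agreements between $\pi_0$ and $\pi_t$. If (ii) fails, then with probability at least $1-(N+1)/n^2\ge1/2$ we have $\pi_t\in\Sol_{\beta_0}(G^t,\Gs)$ for all $t$. By stability and the proof of (i), the following then hold together with probability at least $1/2-o(1)$:
\[
x_0=1\,,\qquad x_N<\tfrac13-\eta\,,\qquad |x_t-x_{t-1}|\le\eta\ \text{ and }\ |x_t-\tfrac13|>\eta\ \text{ for all }t\ge1\,.
\]
This is impossible, since steps of size at most $\eta$ cannot cross a gap of length $2\eta$.
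\end{proof}

\subsection{Failure of online algorithms via exponential moments}\label{subsec-online}

We use the notation from the start of Section~\ref{subsec-dense}.

\begin{proposition}\label{prop-online}
For each $\varepsilon>0$ there is $\delta>0$ such that, for every admissible $\Gs$, the output $\pi$ of any online algorithm satisfies
\[
\Pb\big[\Ot(\pi)\ge(\beta_c+\varepsilon)\Dn\big]\le e^{-\delta n\log n}\,.
\]
The probability is over $G$ and the internal randomness of the algorithm.
\end{proposition}

\begin{proof}
Choose $\delta\in(0,1)$ so small that
\begin{equation}\label{eq-delta}
(1+\delta)\int_0^1\sqrt{2(x+\delta)}\,dx+\delta<\beta_c+\varepsilon\,,
\end{equation}
and define
\[
\lambda_k=\sqrt{\frac{2\log n}{(k+\delta n)p^2}}\,,\qquad W_k=X_k-\frac{1+\delta}2\lambda_kpd_k-\frac{\log n}{\lambda_k}\,.
\]
The $\lambda_k$ decrease in $k$, and $\lambda_1\to0$ because $p\gg p_c$. Hence for each $r\in\Rs_k$,
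\[
\Eb\big[e^{\lambda_kX_k(r)}\mid\Fc_{k-1}\big]\le\exp\big(p|F_k(r)|(e^{\lambda_k}-1-\lambda_k)\big)\le\exp\Big(\frac{1+\delta}2\lambda_k^2p|F_k(r)|\Big)\,.
\]
Whichever label the algorithm picks,
\[
e^{\lambda_kW_k}\le\frac1n\sum_{r\in\Rs_k}\exp\Big(\lambda_kX_k(r)-\frac{1+\delta}2\lambda_k^2p|F_k(r)|\Big)\,,
\]
so $\Eb[e^{\lambda_kW_k}\mid\Fc_{k-1}]\le1$. As $\lambda_n\le\lambda_k$, Jensen's inequality gives $\Eb[e^{\lambda_nW_k}\mid\Fc_{k-1}]\le1$. Since $W_k$ is $\Fc_k$-measurable, iterating yields $\Eb\exp(\lambda_n\sum_kW_k)\le1$. Also $\lambda_n\Dn\ge n\log n$, so
\begin{equation}\label{eq-W}
\Pb\Big[\sum_kW_k\ge\delta\Dn\Big]\le e^{-\delta n\log n}\,.
\end{equation}

The remaining terms obey a deterministic bound. Summation by parts and \eqref{eq-partial} give $\sum_k\lambda_k(d_k-(k-1)p)\le2\lambda_1n\sqrt{np}=o(\Dn/p)$. Therefore
\begin{align*}
\sum_k(X_k-W_k)&\le(1+\delta)\sum_k\Big(\frac{\lambda_k(k+\delta n)p^2}2+\frac{\log n}{\lambda_k}\Big)+o(\Dn)\\
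&=(1+\delta)\sum_k\sqrt{2(k+\delta n)p^2\log n}+o(\Dn)\\
&=\Big((1+\delta)\int_0^1\sqrt{2(x+\delta)}\,dx+o(1)\Big)\Dn\,.
\end{align*}
By \eqref{eq-center}, $\Ot(\pi)=\sum_kX_k+o(\Dn)$. In view of \eqref{eq-delta}, the event $\Ot(\pi)\ge(\beta_c+\varepsilon)\Dn$ is thus contained in the event in \eqref{eq-W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-online}(ii)]
For admissible $\Gs$, Proposition~\ref{prop-online} says that the average over $G$ of $\mathbb Q[\Ac(G,\Gs)\in\Sol_{\beta_c+\varepsilon}(G,\Gs)]$ is at most $e^{-\delta n\log n}$. Markov's inequality and Lemma~\ref{lem-admissible} give the claim with $c=\delta/2$.
\end{proof}

\appendix
\section{Complementary proof}

\begin{proof}[Proof of Lemma~\ref{lem-admissible}]
By \eqref{eq-tail}, a given set violates (A1) with probability at most $e^{-(4-o(1))n}$, and a given vertex violates (A2) with probability at most $n^{-9/2+o(1)}$. Union bounds over $2^n$ sets and $n$ vertices settle these two conditions.

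Condition (A3) is trivial for the identity, so fix $\sigma$ moving $d\ge2$ vertices. It moves at most $dn$ pairs. To each moved pair $e$ associate the two-element set $\{e,\sigma(e)\}$. This set can meet only the sets associated with $e$, $\sigma(e)$ and $\sigma^{-1}(e)$. So if (A3) fails for $\sigma$, we can greedily select $t=\lceil6dnp^2\rceil$ moved pairs whose associated sets are disjoint and contained in $\Es$. Since $np^2\gg\log n$, the probability of this is at most
\[
\binom{dn}{t}p^{2t}\le\Big(\frac{3dnp^2}{t}\Big)^t\le2^{-t}\le n^{-4d}\,.
\]
At most $n^d$ permutations move exactly $d$ vertices, and $\sum_{d\ge2}n^{-3d}=o(n^{-2})$.
\end{proof}

\end{document}
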